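\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\tW}{\widetilde W}

\begin{document}
\title[Optimal strong error for stochastic Langevin equation]{The optimal strong error for stochastic Langevin equation with a logarithmic barrier, and splitting methods that attain it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Dang, Hong and Zhang introduced splitting methods that preserve the ergodicity and the exponential integrability of the stochastic Langevin equation, and proved strong order one for the quartic potential. We show that no positive order holds for general convex potentials, even with one degree of freedom. Let the potential be the FENE barrier $-b\log(1-q^2)$ plus a smooth convex function. The averaged vector field splitting schemes keep both properties. Yet for every $r>0$, the smallest $r$th moment of the error at a fixed time that can be achieved with $N$ adaptive evaluations of the Wiener process is $\exp\{-(c_*+o(1))(\log N)^{2/3}\}$. We identify $c_*$ and prove that the splitting methods attain it. A lower bound of the same form holds for methods that observe Wiener integrals with up to $N$ prescribed weights. As a consequence, these methods have no positive strong order for a Baire-generic smooth convex perturbation of the quartic potential on the real line.
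\end{abstract}
\keywords{Stochastic Langevin equation $\cdot$ Splitting method $\cdot$ Exponential integrability $\cdot$ Lower error bound $\cdot$ FENE potential}
\maketitle

\section{Introduction}
In this paper, we determine how accurately one can approximate the solution $X=(P,Q)$ of the stochastic Langevin equation
\begin{equation}\label{sde}
dP(t)=-\upsilon P(t)dt-U'(Q(t))dt+\sigma dW_t,\qquad dQ(t)=P(t)dt
\end{equation}
at a fixed time $T>0$, when
\begin{equation}\label{pot}
U(q)=B(q)+U_0(q),\qquad B(q)=-b\log(1-q^2),\qquad |q|<1.
\end{equation}
Here $\upsilon,\sigma,b>0$, the function $U_0$ is smooth and convex on $[-1,1]$, $W$ is a scalar Wiener process, and $X(0)\in\bbR\times(-1,1)$ is deterministic. The barrier $B$ is the finitely extensible nonlinear elastic (FENE) potential \cite{Warner}, a standard ingredient of Langevin simulations of polymers \cite{KG}. The Gibbs measure associated with the energy $H_0(p,q)=p^2/2+U(q)$ is strongly log-concave.

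\subsection{Structure preservation and strong order}
Chen, Dang, Hong and Zhang \cite{CDHZ} split \eqref{sde} into the Hamiltonian system for
\[
H(p,q)=H_0(p,q)+\frac{\upsilon}{2}pq
\]
and a linear stochastic equation that damps both variables. They discretize the first part by a conservative method and solve the second exactly. For $U(q)=q^4/4$ they prove ergodicity, exponential integrability and strong order one. The quartic potential serves there as a model case, and exponential integrability is the tool that yields the order.

Their construction suits \eqref{pot} well. The conservative step cannot cross an infinite barrier, and the linear step moves $q$ away from it. We check in Section \ref{sec2} that both structural properties survive. It is then natural to ask whether the strong order survives too and, if it does not, whether another method can restore it.

\subsection{Existing works, results, and plan}
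Strong orders for \eqref{sde} with superquadratic potentials are derived from exponential integrability in \cite{CDHZ,CHS,DJW,DW,HJ}, under growth restrictions that exclude \eqref{pot}. See \cite{CCHT} for recent results on weak convergence. A polynomial complexity lower bound for convex potentials with bounded Hessian is proved in \cite{CLW}.

Convergence slower than every power was discovered for the Euler scheme in \cite{HHJ}. It was extended to all methods with fixed nodes in \cite{GJS,JMY,MY}, and to adaptive methods in \cite{Y,scalar}. These are the closest earlier results, and their coefficients are built for the purpose. For Cox--Ingersoll--Ross processes, the best order on uniform grids can be an arbitrarily small positive number \cite{HeJ}. We know of no earlier subpolynomial lower bound for a Langevin equation with a convex potential.

To describe our results, put
\begin{equation}\label{cstar}
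\cK f(t)=\int_0^te^{-\upsilon(t-s)}f(s)ds,\qquad K=\|\cK\|_{L^2(0,T)\to L^3(0,T)},\qquad c_*=\frac{(8b)^{2/3}}{2\sigma^2K^2}.
\end{equation}
\begin{itemize}
\item[(i)] For \eqref{pot} and every $r>0$, the least value of $\bbE|X(T)-\widehat X|^r$ over all adaptive methods that evaluate $W$ at $N$ times on average is
\[
\exp\big\{-(c_*+o(1))(\log N)^{2/3}\big\}.
\]
The methods of \cite{CDHZ} with $N$ uniform steps and a consistent conservative map attain this rate, including the constant $c_*$.
\item[(ii)] Observing up to $N$ prescribed weighted Wiener integrals at each time, as high-order schemes do, can improve the constant by a factor of at most $7$.
\item[(iii)] For a Baire-generic smooth convex perturbation of $q^4/4$ on $\bbR$, no sequence of such methods has a positive strong order.
\end{itemize}
These statements are asymptotic in $N$ for fixed $T$, and the slow rate is caused by rare events. They do not cover adaptively chosen weights or observations of nonlinear functionals of $W$.

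The mechanism is as follows. A particle of large speed $|p|$ meets a wall about $|p|/2$ times per unit time, and turns around in a time of order $m=e^{-p^2/(2b)}$. Two copies that arrive with a lag $u\ll m$ receive different amounts of work from the noise, and leave with energies that differ by about $u/\sqrt m$. The next flight converts this difference into a new lag. Errors therefore grow at the exponential rate $|p|^3/(8b)$. An uncertainty of size $1/N$ becomes visible once $\int_0^T|P|^3dt\ge8b\log N$, and this large deviation has cost $c_*(\log N)^{2/3}$.

Several ideas come from earlier work. Instability caused by noise and an energy-dependent period is studied in \cite{BG,LY}. Rare events with extreme sensitivity drive the examples of \cite{HHJ,JMY}. Exploiting the Wiener path between observation times goes back to \cite{CC}.

Section \ref{sec2} presents the methods. Section \ref{sec3} states the main theorems and proves the upper bound. Section \ref{sec4} proves the lower bounds, and Appendix \ref{app} contains two auxiliary proofs.

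The positive constants $c,C$ may change from line to line. They may depend on the equation, on $T$ and on parameters already fixed, but not on $N$. We write $x\asymp y$ if $cy\le x\le Cy$, and set $e_1=(1,0)^\top$, $e_2=(0,1)^\top$. We often use the following bound for a continuous local martingale with $M_0=0$:
\begin{equation}\label{emi}
\bbP\Big(\sup_{t\le T}|M_t|\ge x,\ \langle M\rangle_T\le y\Big)\le2e^{-x^2/(2y)}.
\end{equation}

\section{The splitting methods}\label{sec2}
\subsection{Construction}
Let $F(p,q)=(-\upsilon p-U'(q),p)^\top$ be the drift of \eqref{sde}. The Hamiltonian vector field of $H$ is $F^D(x)=F(x)+\frac\upsilon2x$. We set
\[
\rho=1-q^2,\qquad E=\frac{p^2}2+B(q),\qquad V=\sqrt{1+2E},
\]
and use the same letters for these functions evaluated along $X$. Call a family of measurable maps $\Upsilon_\tau$ of $\bbR\times(-1,1)$ \emph{admissible} if, for small $\tau$ and all $x$,
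\begin{equation}\label{adm}
H(\Upsilon_\tau(x))=H(x),\qquad |\Upsilon_\tau(x)-x-\tau F^D(x)|\le C\tau^2e^{CE(x)}.
\end{equation}
For $\tau=T/N$, $t_n=n\tau$ and a fixed $\kappa\in\bbR$, let $X_0=X(0)$ and
\begin{equation}\label{scheme}
X_{n+1}=e^{-\upsilon\tau/2}\Upsilon_\tau(X_n)+\sigma e_1\int_{t_n}^{t_{n+1}}e^{-\kappa(t_{n+1}-s)}dW_s.
\end{equation}
The choice $\kappa=\upsilon/2$ gives the methods of \cite{CDHZ}. The choice $\kappa=0$ uses only increments of $W$.

Write $U[q,\bar q]=\int_0^1U'(q+\lambda(\bar q-q))d\lambda$. The averaged vector field (AVF) map $(p,q)\mapsto(\bar p,\bar q)$ is defined by
\[
\bar p=p-\frac{\tau\upsilon}4(p+\bar p)-\tau U[q,\bar q],\qquad \bar q=q+\frac\tau2(p+\bar p)+\frac{\tau\upsilon}4(q+\bar q),
\]
and its partitioned version (PAVF) by
\[
\bar p=p-\frac{\tau\upsilon}2\bar p-\tau U[q,\bar q],\qquad \bar q=q+\frac\tau2(p+\bar p)+\frac{\tau\upsilon}2q.
\]
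Both conserve $H$. Let $\tau\upsilon<4$. Eliminating $\bar p$ expresses $p$ as a smooth function of $(q,\bar q)$. By convexity, this function has positive $\bar q$-derivative and tends to $\pm\infty$ at the ends of the domain of $U$. Hence both schemes are uniquely solvable, and $p\mapsto\bar q$ is a diffeomorphism of $\bbR$ onto that domain.

Conservation of $H$ and convexity of $E$ give $E\le C(1+E(x))$ on the segment from $x$ to $\Upsilon_\tau(x)$. There $F^D$ and its derivative are bounded by $Ce^{CE(x)}$, which implies \eqref{adm}. The exact flow of $F^D$ is admissible for the same reason.

\subsection{Ergodicity and exponential integrability}
The following proposition adapts the arguments of \cite{CDHZ}. Its proof is in Appendix \ref{app}.

\begin{proposition}\label{struct}
Let $U$ be smooth and convex on $I=(-1,1)$ or $I=\bbR$, with $U(q)/q^2\to\infty$ at both ends of $I$. Let $a=\upsilon/(8\sigma^2)$ and $\kappa=\upsilon/2$, and let $\Upsilon_\tau$ conserve $H$. Then \eqref{sde} has a global solution in $\bbR\times I$, and
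\begin{gather}
\sup_{t\ge0}\bbE e^{aH(X(t))}+\sup_{n\ge0}\bbE e^{aH(X_n)}\le C,\notag\\
\bbP\Big(\sup_{t\le T}H(X(t))\ge y\Big)+\bbP\Big(\max_{n\le N}H(X_n)\ge y\Big)\le Ce^{-ay}.\label{tail}
\end{gather}
For the AVF and PAVF maps with $\tau\upsilon<4$, the chain $\{X_n\}$ has a unique invariant measure, and its law converges to that measure geometrically in total variation.
\end{proposition}

Changing $\kappa$ affects the law of $\{X_n\}$ only by multiplying $\sigma$ by $1+O(\tau)$. Thus \eqref{tail} holds for every fixed $\kappa$, with a smaller $a>0$.

\section{The optimal strong convergence rate}\label{sec3}
A \emph{method} with deterministic weights $g_1,\dots,g_k\in L^2(0,T)$ selects observation times one after another. On selecting $s\in[0,T]$ it receives the vector $(\int_0^sg_jdW)_{j\le k}$. After finitely many observations it returns $\widehat X\in\bbR^2$. Each time, each decision to stop, and the output are measurable functions of the earlier answers and of an independent random input. The times need not increase, and computation is free. The \emph{cost} is the expected number of observations.

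Let $\mathfrak A_N^\kappa$ be the class of methods with the single weight $e^{\kappa s}$ and cost at most $N$. It contains \eqref{scheme}. Let $\mathfrak B_N$ be the class with at most $N$ arbitrary weights and cost at most $N$. From now on,
\[
R=(\log N)^{1/3},
\]
and $o(1)$ refers to $N\to\infty$.

\begin{theorem}\label{upper}
Let $U$ be given by \eqref{pot}, let $\Upsilon_\tau$ be admissible, and fix $\kappa\in\bbR$ and $r>0$. Then
\[
\bbE\max_{n\le N}|X(t_n)-X_n|^r\le\exp\{-(c_*+o(1))R^2\}.
\]
\end{theorem}

\begin{theorem}\label{lower}
Let $U$ be given by \eqref{pot} and fix $\kappa\in\bbR$. Then, for large $N$,
\begin{align}
\inf_{\widehat X\in\mathfrak A_N^\kappa}\bbP\big(|X(T)-\widehat X|\ge e^{-9R}\big)&\ge\exp\{-(c_*+o(1))R^2\},\label{lowA}\\
\inf_{\widehat X\in\mathfrak B_N}\bbP\big(|X(T)-\widehat X|\ge e^{-9R}\big)&\ge\exp\{-7c_*R^2\}.\label{lowB}
\end{align}
Consequently, for every $r>0$ and every admissible $\Upsilon_\tau$,
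\begin{equation}\label{exact}
\lim_{N\to\infty}\frac{\log\inf_{\mathfrak A_N^\kappa}\bbE|X(T)-\widehat X|^r}{(\log N)^{2/3}}
=\lim_{N\to\infty}\frac{\log\bbE|X(T)-X_N|^r}{(\log N)^{2/3}}=-c_*.
\end{equation}
\end{theorem}

The loss of order also occurs without a singularity. Let $\mathcal U$ be the set of $U\in C^\infty(\bbR)$ such that $U-q^4/4$ is convex. With locally uniform convergence of all derivatives, $\mathcal U$ is completely metrizable. Proposition \ref{struct} applies to each of its members.

\begin{corollary}\label{generic}
Fix $\upsilon,\sigma,T>0$ and $X(0)\in\bbR^2$. For all $U$ outside a meagre subset of $\mathcal U$, there are no $\gamma>0$ and $\widehat X_N\in\mathfrak B_N$ such that $\bbE[1\wedge|X(T)-\widehat X_N|]=O(N^{-\gamma})$.
\end{corollary}

We first collect some identities. Write
\[
dP=-B'(Q)dt+dZ,\qquad dZ=\sigma dW-(\upsilon P+U_0'(Q))dt.
\]
We have $B'=2bq/\rho$, $qB'=2b(\rho^{-1}-1)$ and $\rho B''=2b+2qB'$. The It\^o formula gives
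\begin{equation}\label{dV}
dE=PdZ+\frac{\sigma^2}2dt,\qquad dV=\frac PVdZ+O(1)dt,
\end{equation}
and $d(PQ)=(P^2-2b(\rho^{-1}-1))dt+QdZ$. Suppose that $V\le CR$ and $|\int QdW|\le CR^2$ on a subinterval of $[0,T]$. The last identity and the inequality $\log\rho^{-1}\le2\log R+R^{-2}\rho^{-1}$ then give, on that interval,
\begin{equation}\label{virial}
\int\rho^{-1}dt\le CR^2,\qquad\int B(Q)dt\le C\log R.
\end{equation}
Let $J_{s,t}$ be the fundamental matrix of $\dot z=DF(X(t))z$, and let $\Gamma(t)=\frac1{8b}\int_0^t|P|^3ds$.

\begin{lemma}\label{jac}
For $\epsilon\in(0,1)$, the following bounds hold outside an event of probability at most $\exp\{-((1-\epsilon)^{2/3}c_*+o(1))R^2\}$:
\[
\sup_{t\le T}V\le CR,\qquad\Gamma(T)\le(1-\epsilon)R^3,\qquad\|J_{s,t}\|\le e^{\Gamma(t)-\Gamma(s)+CR^{5/2}}\quad(0\le s\le t\le T).
\]
\end{lemma}

\begin{proof}
By \eqref{tail}, the first bound fails with probability at most $e^{-c_*R^2}$ if $C$ is large. By \eqref{emi}, we may also assume \eqref{virial} on $[0,T]$.

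\textit{Step 1. The linearized flow.} Let $\dot\xi=\eta$ and $\dot\eta=-\upsilon\eta-U''(Q)\xi$, starting at a deterministic time $s$ from a basis vector. Put
\[
w=P\eta+B'(Q)\xi,\qquad\cN=w^2+\rho\eta^2+\xi^2.
\]
Then $e^{-CR^2}\le\cN/(\xi^2+\eta^2)\le e^{CR^2}$. Using $\rho B''=2b+2qB'$, we compute
\begin{align*}
dw&=\sigma\eta\,dW+O(V)(|\xi|+|\eta|)dt,\\
\frac d{dt}(\rho\eta^2)&=2QP\eta^2-4Qw\eta-(4b+2\rho U_0'')\xi\eta-2\upsilon\rho\eta^2.
\end{align*}
Let $\dot B=B'(Q)P$. Since $2QP=\rho\dot B/b$ and $\eta^2\le\cN/\rho$,
\[
d\log\cN\le\big(b^{-1}(\dot B)_++C\rho^{-1}+CV^2\big)dt+dM,\qquad d\langle M\rangle\le C\rho^{-1}dt.
\]
By \eqref{emi} and \eqref{virial}, $\sup|M|\le R^{5/2}$ except with probability $e^{-cR^3}$. Next, $|B'|\le qB'+2b$ and
\[
d(QP|P|)=\big(|P|^3-2QB'(Q)|P|+\sigma^2Q\operatorname{sgn}P\big)dt+2Q|P|dZ.
\]
Except with probability $e^{-cR^3}$, we obtain for all $s\le t$
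\[
\int_s^t(\dot B)_+=\frac12\int_s^t|\dot B|+O(R^2)\le\frac14\int_s^t|P|^3+CR^{5/2}.
\]
This proves the bound on $J_{s,t}$ for one $s$ and all $t\geq s$. Since $\|DF\|\le e^{CR^2}$, there is a deterministic grid of $e^{C'R^2}$ points such that $\|J\|\le2$ within each cell. A union bound over this grid gives the bound for all $s$.

\textit{Step 2. The size of $\Gamma(T)$.} Since $P^2/V=V-(1+2B)/V$, \eqref{dV} and \eqref{virial} give
\[
|P|\le V\le\sigma|Y|+C\log R,\qquad Y(t)=\int_0^te^{-\upsilon(t-s)}\frac PVdW_s.
\]
By \eqref{cstar}, it suffices to prove
\begin{equation}\label{ld}
\limsup_{x\to\infty}x^{-2}\log\bbP(\|Y\|_{L^3}\ge x)\le-\frac1{2K^2}.
\end{equation}
If $\|g\|_{L^{3/2}}\le1$, then $\int gYdt=\int(\cK^*g)(P/V)dW$ has quadratic variation at most $K^2$. Let $\Pi$ average over $k$ equal subintervals, and let $\theta>0$. There is a finite set of step functions $g$ in the unit ball of $L^{3/2}$ such that $\|\Pi Y\|_{L^3}\le(1+\theta)\max_g\int gYdt$. Applying \eqref{emi} to these integrals and to the oscillation of $Y$ on each subinterval, we get
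\[
\bbP(\|Y\|_{L^3}\ge x)\le C(k,\theta)\Big[\exp\Big\{-\frac{(1-\theta)^2x^2}{2(1+\theta)^2K^2}\Big\}+e^{-ck\theta^2x^2}\Big],
\]
with $c$ independent of $k$ and $\theta$. Taking $k$ large and then $\theta$ small proves \eqref{ld}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We work on the event of Lemma \ref{jac}. Let $\bar s$ be the first grid point after $s$, and put
\[
S_n=\int_0^{t_n}(\bar s-s)\,dF(X(s))+\sigma e_1\int_0^{t_n}(1-e^{-\kappa(\bar s-s)})dW_s.
\]
By the It\^o formula and \eqref{emi}, $\max_n|S_n|\le\tau e^{CR^2}$ except with probability $e^{-R^3}$. Integration by parts gives
\[
X(t_{n+1})=X(t_n)+\tau F(X(t_n))+\sigma e_1\int_{t_n}^{t_{n+1}}e^{-\kappa(t_{n+1}-s)}dW_s+S_{n+1}-S_n.
\]
Let $z_n=X_n-X(t_n)+S_n$, and suppose that $|z_i|\le N^{-\epsilon/2}$ for $i<n$. This is much smaller than $\min\rho\ge e^{-CR^2}$, so $E\le CR^2$ on the segment from $X(t_i)$ to $X_i$. As $DF$ depends only on $q$, we have $J_{t_i,t_{i+1}}=\mathrm{Id}+\tau DF(X(t_i))+O(\tau^2e^{CR^2})$. The Taylor formula and \eqref{adm} yield
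\[
z_{i+1}=J_{t_i,t_{i+1}}z_i+O\big(\tau e^{CR^2}(\tau+|z_i|^2)\big).
\]
For $y_i=e^{-\Gamma(t_i)}|z_i|$, variation of constants therefore gives
\[
y_j\le e^{CR^{5/2}}\Big(\tau+N^{-\epsilon/2}\max_{i<j}y_i\Big),\qquad j\le n.
\]
Since $e^{CR^{5/2}}=N^{o(1)}$, we get $y_n\le N^{-1+o(1)}$, and thus $|z_n|\le N^{-\epsilon+o(1)}\le N^{-\epsilon/2}$. By induction, the maximal error on this event is at most $2N^{-\epsilon/2}$.

By \eqref{tail}, all moments of the maximal error are bounded in $N$. We apply the H\"older inequality on the exceptional event, with an exponent arbitrarily close to one on its probability. Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\section{Lower error bounds}\label{sec4}
Let $X^\star$ be a second solution of \eqref{sde} driven by the same noise. For a function $G$, write $\Delta G=G(X^\star)-G(X)$. Put $\rho_R=e^{-\sqrt R}$, and note that $e^{-cR}\ll\rho_R\ll R^{-C}$ for all fixed $c,C$. An event holds \emph{with high probability} (w.h.p.) if its conditional probability is at least $1-e^{-cR}$. Fix $q_*\in(-1,0)$ so close to $-1$ that
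\begin{equation}\label{qstar}
U''(q_*)>\upsilon^2,\qquad U'''(q_*)\ne0.
\end{equation}

\subsection{Change of measure}
For an adapted process $\mu$ with $|\mu|\le CR$, let $\bbQ$ be the Girsanov measure under which $\tW=W-\int\mu\,dt$ is a Wiener process. By \eqref{emi}, $\bbQ(\int\mu\,d\tW>R^{1.8})\le e^{-cR^{1.6}}$. Hence, if $\frac12\int\mu^2dt\le(\lambda+o(1))R^2$ surely, then
\begin{equation}\label{com}
\bbQ(\mathcal A)\ge e^{-R^{3/2}}\quad\Longrightarrow\quad\bbP(\mathcal A)\ge e^{-(\lambda+o(1))R^2}.
\end{equation}
The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{track}
Let $f>0$ be continuous on $[0,T]$, $\phi=\sigma\cK f$ and $0<\delta<T/2$.

(i) Let $X$ start at a time $\delta+o(1)$ with $V=(\phi(\delta)+o(1))R$, and let $\mu=RfP/V$. Then $V=(\phi+o(1))R$ uniformly up to time $T$, except with $\bbQ$-probability $e^{-cR^{1.6}}$.

(ii) Let $A_R=\{|q-q_*|\le1/R,\ |p-\phi(\delta)R|\le R^{0.9}\}$. For the solution issued from $X(0)$, there are deterministic times $s_R\to\delta$ such that
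\[
\bbP(X(s_R)\in A_R)\ge\exp\Big\{-\Big(\frac12\int_0^{2\delta}f^2dt+o(1)\Big)R^2\Big\}.
\]
\end{lemma}

\subsection{One flight and one collision}
We measure the lag between two solutions with the function
\[
\Theta(p,q)=-\frac{\rho D(p)}{2b},\qquad D(p)=e^{-p^2/(2b)}\int_0^pe^{s^2/(2b)}ds.
\]
Here $D$ is a rescaled Dawson integral. It satisfies $D'=1-pD/b$, it is bounded together with its derivatives, and $D\sim b/p$, $D'\sim-b/p^2$ as $|p|\to\infty$. The It\^o formula gives
\begin{equation}\label{clock}
d\Theta=Qdt-\frac\rho{2b}\Big(D'(P)dZ+\frac{\sigma^2}2D''(P)dt\Big).
\end{equation}
Since $\Theta=-(2b)^{-1}e^{-E/b}\int_0^pe^{s^2/(2b)}ds$, the map $(p,\rho)\mapsto(\Theta,E)$ is a diffeomorphism of $\bbR\times(0,\infty)$ onto $\bbR^2$. Its inverse satisfies
\begin{equation}\label{chart}
\partial_\Theta p=-\frac{2b}\rho,\qquad\partial_Ep=\frac{D(p)}b,\qquad\partial_\Theta\rho=-2p,\qquad\partial_E\rho=-\frac{\rho D'(p)}b.
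\end{equation}
Set $u=\Delta\Theta$ and $w=\Delta E$. As long as both momenta are $O(R)$, \eqref{dV} gives
\begin{equation}\label{dw}
dw=\sigma\Delta P\,d\tW+O(R)(|\Delta P|+|\Delta Q|)dt.
\end{equation}

\begin{lemma}\label{cycle}
Let $|\mu|\le CR$. Suppose that at a stopping time $s_0$,
\begin{equation}\label{cone}
|P|\asymp R,\qquad PQ\le0,\qquad\rho\ge\rho_R,\qquad|\Delta Q|\le\rho_R|\Delta P|,
\end{equation}
and $|\Delta P|=e^{-y}$ with $y\ge R$. Let $s_1$ be the next time at which $\rho=\rho_R$ near the wall towards which the particle moves. Let $s_2$ be the next time after $s_1$ at which $\rho=\rho_R$. With conditional $\bbQ$-probability at least $R^{-C}$, we have
\[
s_2-s_0=\frac{1+|Q(s_0)|+o(1)}{|P(s_0)|},\qquad E_*:=E(s_1)=\frac{P(s_0)^2}2+O(R),
\]
and at time $s_2$ the conditions \eqref{cone} hold again, $|\Delta H_0|\asymp R|\Delta P|$, and
\begin{equation}\label{rec}
-\log|\Delta P|=\max\Big\{y-\frac{E_*}{2b},\ \frac y2\Big\}+O(\log R).
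\end{equation}
\end{lemma}

\begin{proof}
By reflection we may assume $P(s_0)>0$. Put $d=e^{-y}$. Every stochastic integral below is stopped as soon as one of the bounds then in force fails.

\textit{Step 1. The flight.} W.h.p., $\tW$ oscillates by at most $1$ during a time $C/R$. While $P\ge P(s_0)/2$ and $t\le s_1$, we have $\int|B'|dt\le CR^{-1}\log\rho_R^{-1}=o(1)$. Hence $P=P(s_0)+O(1)$ on $[s_0,s_1]$. This gives $s_1-s_0=(1+|Q(s_0)|+o(1))/P(s_0)$ and the formula for $E_*$. We may also use $q$ as the variable of integration, with $dt\le C\,dq/R$.

The difference $\xi=\Delta Q$ solves $\ddot\xi+\upsilon\dot\xi+k\xi=0$, where $k$ is the mean of $U''$ between $Q$ and $Q^\star$. As long as
\begin{equation}\label{boot}
|\xi(t)|\le2d(\rho_R+t-s_0),
\end{equation}
we have $|k|\le C\rho^{-2}$. For $s_0\le s\le t\le s_1$ we have
\[
s-s_0\le C(1+Q(s))/R,\qquad t-s\le C(t-s_0)(1-Q(s)).
\]
The second bound is trivial if $Q(s)\le1/2$. Otherwise it follows from $t-s\le C(1-Q(s))/R$ and $t-s_0\ge c/R$. Therefore
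\[
\int_{s_0}^t(t-s)|k\xi|ds\le\frac{Cd(t-s_0)}R\int_{\{1-q^2\ge\rho_R\}}\frac{(1-q)(\rho_R+(1+q)/R)}{(1-q^2)^2}dq\le\frac{Cd(t-s_0)}R.
\]
Variation of constants gives $\xi(t)=\xi(s_0)+\dot\xi(s_0)(t-s_0)(1+O(1/R))$. Thus \eqref{boot} persists and $|\xi(s_1)|\asymp d/R$. The same computation without the factor $t-s$ gives
\[
|\Delta P|\le Cd(1+R^{-2}\rho^{-1})\qquad\text{on }[s_0,s_1].
\]

On the segment from $X(s_1)$ to $X^\star(s_1)$ we have $\partial_q\Theta=qD/b\asymp1/R$ and $|\partial_p\Theta|\le C\rho_R/R^2$. Moreover, $|w(s_0)|\le CRd$ and $\int_{s_0}^{s_1}|\Delta X|^2dt\le Cd^2/\rho_R$. Using \eqref{dw} and \eqref{emi}, we conclude that w.h.p.\ the values $u_1=u(s_1)$ and $w_1=w(s_1)$ satisfy
\begin{equation}\label{entry}
|u_1|\asymp d/R^2,\qquad\rho_Rw_1^2\le R^Cu_1^2.
\end{equation}

\textit{Step 2. The path of $X$ near the wall.} We condition on the past at time $s_1$ and put
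\[
m=e^{-E_*/b},\qquad\ell=m+|u_1|,\qquad S=|u_1|/\sqrt\ell.
\]
Then $\ell\le e^{-R}$ and $S\le e^{-R/2}$. W.h.p., $|Z-Z(s_1)|\le1/4$ and $|E-E_*|\le1$ on $[s_1,s_1+3\rho_R]$.

The function $P-Z+Z(s_1)$ has derivative $-B'(Q)<0$. Its passages through $1$ and $-1$ divide $[s_1,s_2]$ into an incoming, a middle and an outgoing phase. Since $\dot\rho=-2QP$, we have $\dot\rho\le-1$ in the incoming phase and $\dot\rho\ge1$ in the outgoing phase. In the middle phase, $|P|\le5/4$ and $\int B'dt=2$. So there $\rho=e^{(P^2/2-E)/b}\asymp m$, the duration is $O(m)$, and $\int|\dot\rho|\rho^{-1}dt\le C$. The total change of momentum is $O(R)$. Consequently,
\begin{equation}\label{window}
s_2-s_1<3\rho_R,\qquad\int_{s_1}^{s_2}\rho^{-1}dt\le CR.
\end{equation}

\textit{Step 3. Upper bounds for the difference.} Suppose that $|u|,|w|\le\rho_R$. Join $X$ to $X^\star$ by changing first $E$ and then $\Theta$. By \eqref{chart}, the first move changes $\rho$ by a bounded factor, and the second changes it by at most $CR|u|$. As $\partial_\Theta p$ has a constant sign,
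\begin{equation}\label{dP}
\frac{c|u|}{\rho+R|u|}-C|w|\le|\Delta P|\le\frac{CR^3|u|}{\rho+|u|}+C|w|.
\end{equation}
For the upper bound, use \eqref{chart} if $|u|\le\rho/R^2$, and $|\Delta P|\le CR$ otherwise.

When \eqref{clock} is written in terms of $\tW$, each coefficient is either $\sqrt{1-\rho}$ or of the form $\rho g(p,\rho)$, where $g$ and its first derivatives are $O(R)$. The process $\mu$ is common to both solutions. Thus \eqref{chart} gives
\begin{equation}\label{du}
du=\beta_1dt+\beta_2d\tW,\qquad|\beta_1|+|\beta_2|+|\Delta Q|\le CR^2(|u|+\rho|w|).
\end{equation}
Put $\Lambda=\rho+|u_1|$ and $\cN=w^2+R^8(u^2+u_1^2)/\Lambda$. Since $|u|/(\rho+|u|)\le(|u|+|u_1|)/\Lambda$ and $\Lambda\le2\rho_R$,
\begin{equation}\label{coef}
|\Delta P|\le CR^{-1}\sqrt{\cN/\Lambda},\qquad|\beta_1|+|\beta_2|+|\Delta Q|\le CR^{-2}\sqrt{\Lambda\cN}.
\end{equation}
The It\^o formula and \eqref{dw} yield
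\[
d\log\cN\le\Big(\big(-\dot\Lambda/\Lambda\big)_++\frac C{R^2\Lambda}\Big)dt+dM,\qquad d\langle M\rangle\le\frac{C\,dt}{R^2\Lambda}.
\]
By \eqref{window}, $\langle M\rangle\le C/R$, so $\sup|M|\le1$ w.h.p. By \eqref{entry}, $\Lambda\cN\le R^Cu_1^2$ at time $s_1$. Step 2 now shows that
\begin{equation}\label{Nb}
\Lambda\cN\le R^Cu_1^2\ \text{ in the incoming phase},\qquad\cN\le R^CS^2\ \text{ on }[s_1,s_2].
\end{equation}
In particular, the assumption $|u|,|w|\le\rho_R$ persists.

We need two more bounds on $u$. In the incoming phase, \eqref{coef} and \eqref{Nb} give $|\beta_i|\le R^C|u_1|$. In all phases, \eqref{du} gives $|\beta_i|\le R^C\rho_RS$ as long as $|u|\le\rho_R^{5/4}S$. Initially $|u_1|\le\rho_R^2S$, and the available time is at most $3\rho_R$. So by \eqref{emi}, w.h.p.,
\begin{equation}\label{ub}
|u-u_1|\le|u_1|/2\ \text{ in the incoming phase},\qquad|u|\le\rho_R^{5/4}S\ \text{ on }[s_1,s_2].
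\end{equation}

\textit{Step 4. The energy difference.} Choose $C_1$ such that $\rho\le C_1m$ in the middle phase. The incoming particle spends a time at least $c\ell/R$ in $\{C_1\ell\le\rho\le2C_1\ell\}$. During this time, \eqref{dP}, \eqref{Nb} and \eqref{ub} give
\[
|\Delta P|\ge\frac{c|u_1|}{R\ell}-\frac{R^C|u_1|}{\sqrt\ell}\ge\frac{c|u_1|}{2R\ell}.
\]
Hence $\int|\Delta P|^2dt\ge cR^{-3}S^2$ w.h.p.

Let $\zeta$ be the minimum of $s_2$ and the first time at which a bound of Steps 2--3 fails. Then $\zeta=s_2$ w.h.p. By \eqref{window}, \eqref{coef} and \eqref{Nb}, the drift in \eqref{dw} contributes at most $R^C\sqrt{\rho_R}\,S$ on $[s_1,\zeta]$. The It\^o isometry thus gives $\bbE_\bbQ w(\zeta)^2\ge cR^{-3}S^2$, whereas $|w(\zeta)|\le R^CS$ surely. With probability at least $R^{-C}$, we therefore have $\zeta=s_2$ and
\[
R^{-2}S\le|w(s_2)|\le R^CS.
\]
At time $s_2$, we have $\rho\asymp\rho_R$ and $-p\asymp R$ along the path joining the two solutions. By \eqref{chart} and \eqref{ub},
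\[
|\Delta P|\asymp|w|/R,\qquad|\Delta Q|\le C\rho_R|w|/R^2,\qquad\Delta H_0=w+O(|\Delta Q|).
\]
This proves \eqref{cone} and $|\Delta H_0|\asymp R|\Delta P|$ at $s_2$. Finally, \eqref{rec} follows from \eqref{entry} and the definition of $S$.
\end{proof}

\subsection{Amplification up to the final time}
\begin{proposition}\label{amp}
For all $\alpha,\epsilon>0$, one can choose $f$ and $\delta$ in Lemma \ref{track} so that the following hold for large $R$.

(i) $\bbP(X(s_R)\in A_R)\ge e^{-\epsilon R^2}$.

(ii) Let $X,X^\star$ start at a time $\delta+o(1)$ from points satisfying
\[
Q=q_*+o(1),\quad P=(\phi(\delta)+o(1))R,\quad|\Delta Q|\le\rho_R|\Delta P|,\quad|\Delta P|=N^{-\alpha+o(1)}.
\]
Then $\bbP(|\Delta X(T)|\ge e^{-8R})\ge\exp\{-(\alpha^{2/3}c_*+\epsilon)R^2\}$. The bound is uniform over the starting data once bounds for the $o(1)$ terms are fixed.
\end{proposition}

\begin{proof}
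The kernel of $\cK$ is nonnegative. By \eqref{cstar} and density, there is a continuous $f_0>0$ with $\int_0^T(\sigma\cK f_0)^3dt=8b\alpha$ and $\frac12\|f_0\|_{L^2}^2<\alpha^{2/3}c_*+\epsilon/2$. Let $f$ be the multiple of $f_0$ for which
\begin{equation}\label{norm}
\int_\delta^{T-\delta}\phi^3dt=8b\alpha,
\end{equation}
and put $v=\phi(T-\delta)$. Choose $\delta<\min\{T/4,1/(16\upsilon)\}$ so small that
\begin{equation}\label{cost}
\frac12\int_0^{2\delta}f^2dt<\epsilon,\qquad\frac12\|f\|_{L^2}^2+\frac{16\delta\upsilon^2v^2}{\sigma^2}<\alpha^{2/3}c_*+\epsilon.
\end{equation}
Lemma \ref{track} gives (i). We prove (ii) in three steps, joined by the strong Markov property.

\textit{Step 1. Growth.} Take $\mu=RfP/V$. Apply Lemma \ref{cycle} repeatedly, as long as its earlier conclusions have held, $y\ge R$, the time is less than $T-\delta/2$, and $V/(R\phi)\in[1/2,2]$. There are at most $CR$ applications, so none of them fails with $\bbQ$-probability at least $R^{-CR}$. Removing the exceptional event of Lemma \ref{track}(i) leaves at least half of this probability.

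On the remaining event, each cycle after the first that starts at time $t$ lasts $(2+o(1))/(R\phi(t))$. While $y\ge C_2R^2$, with $C_2$ large, it lowers $y$ by $(1+o(1))R^2\phi(t)^2/(4b)$. Thus
\[
y(t)=R^3\Big(\alpha-\frac1{8b}\int_\delta^t\phi^3ds+o(1)\Big)
\]
until $y<C_2R^2$. After that, \eqref{rec} multiplies $y$ by at most $1-c$ in each cycle, so $y<R$ after $O(\log R)$ further cycles. By \eqref{norm}, this happens at a stopping time $t_*=T-\delta+o(1)$, at which
\[
|\Delta H_0|\ge e^{-R},\qquad V,V^\star=(v+o(1))R.
\]
By \eqref{com}, such a time is reached with $\bbP$-probability at least $\exp\{-(\frac12\|f\|_{L^2}^2+o(1))R^2\}$.

\textit{Step 2. Keeping the energies apart.} Let $h=e^{-3R}$. We have the exact identity
\[
d\Delta H_0=\Delta P\big(\sigma dW-\upsilon(P+P^\star)dt\big).
\]
From $t_*$ on, take $\mu=\upsilon(P+P^\star)/\sigma$, and stop when $V$ or $V^\star$ leaves $[vR/2,2vR]$. Their drifts under $\bbQ$ are at most $2\upsilon vR+C$ in modulus. By the choice of $\delta$, stopping before $T$ has $\bbQ$-probability at most $e^{-cR^2}$.

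The stopped process $\Delta H_0$ is a $\bbQ$-martingale bounded by $CR^2$. Hence, with $\bbQ$-probability at least $e^{-2R}$,
\[
|\Delta H_0|\ge e^{-R}/2\quad\text{and}\quad V,V^\star\asymp R\qquad\text{at time }T-h.
\]
By \eqref{com}, the $\bbP$-probability of this event is at least $\exp\{-(16\delta\upsilon^2v^2/\sigma^2+o(1))R^2\}$.

\textit{Step 3. Avoiding the wall at time $T$.} W.h.p.\ under $\bbP$, both energies change by at most $R^2\sqrt h$ on $[T-h,T]$, and we stop if they do not. So $|\Delta H_0(T)|\ge e^{-R}/4$ w.h.p. We claim that $\rho(T)\ge h^2$ with probability at least $R^{-C}$.

This is clear if $\rho(T-h)\ge R^2h$. Otherwise $\rho\le2R^2h$ throughout, and \eqref{clock} gives
\[
\Theta(T-h+t)=\Theta(T-h)\pm t+M_t+O(R^Ch^2),\qquad dM=-\frac\sigma{2b}\rho D'(P)dW,
\]
with $\langle M\rangle_h\le R^Ch^3$. So w.h.p.\ $|\Theta|\ge h/5$ on at least half of the interval. At those times $\rho\ge c|\Theta|\ge ch$, which implies $|P|\asymp R$ and $|D'(P)|\ge cR^{-2}$. Therefore $\bbE M_h^2\ge R^{-C}h^3$, while $\bbE M_h^4\le R^Ch^6$. The Paley--Zygmund inequality for $(\Theta(T-h)\pm h+M_h)^2$ gives $|\Theta(T)|\ge R^{-C}h^{3/2}$ with probability at least $R^{-C}$. This proves the claim.

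If $\rho(T)\ge e^{-6R}$ and $|\Delta X(T)|<e^{-8R}$, then $|\Delta H_0(T)|\le Ce^{-2R}$, a contradiction. Multiplying the three probabilities and using \eqref{cost} proves (ii).
\end{proof}

\subsection{Perturbations that a method cannot detect}
\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mathcal E=\{|X(T)-\widehat X|\ge e^{-9R}\}$. If two noise paths give the same output, and their solutions differ at time $T$ by at least $e^{-8R}$, then one of the paths lies in $\mathcal E$. The independent random input is kept unchanged in these comparisons.

\textit{Step 1. Proof of \eqref{lowA}.} Apply Proposition \ref{amp} with $\alpha=1+\epsilon$. Put
\[
s=s_R,\qquad h=R^{-2},\qquad M=\lceil N^{1+\epsilon}\rceil,\qquad d=M^{-1}R^{-11}.
\]
Let $X^\star$ start at time $s+h$ from $X(s+h)+de_1$. Let $\mathcal S$ be the event that $X(s)\in A_R$, that $W$ oscillates by at most $1$ on $[s,s+h]$, and that $|\Delta X(T)|\ge e^{-8R}$. By the Markov property,
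\begin{equation}\label{PS}
\bbP(\mathcal S)\ge\tfrac12\exp\{-(\alpha^{2/3}c_*+2\epsilon)R^2\}.
\end{equation}

Divide each of $I_1=[s,s+h^2]$ and $I_2=[s+h-h^2,s+h]$ into $M$ equal open cells. Let $\mathcal J$ be the random set of cells that contain no observation time. By the Markov inequality, except with probability $2N^{-\epsilon}$, it contains at least half of the cells of each interval. Fix such a value $\mathcal J_0$.

Let $\psi_i\ge0$ be a sum of equal tent functions, one on each cell of $\mathcal J_0$ in $I_i$. Normalize it so that $\varphi_i(t)=\int_0^te^{-\kappa t'}d\psi_i(t')$ satisfies $\|\dot\varphi_i\|_{L^2}=1$. Then
\[
\int\psi_idt\asymp h^3/M,\qquad\|\varphi_i\|_\infty\le C/M.
\]
Write $W=W^\perp+z_1\varphi_1+z_2\varphi_2$, where $z\in\bbR^2$ is standard Gaussian and independent of $W^\perp$. Changing $z$ alters the observed process only inside cells of $\mathcal J_0$. By induction over the observations, the event $\{\mathcal J=\mathcal J_0\}$ does not depend on $z$, and neither does the output on this event.

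Fix $W^\perp$ such that $\mathcal S$ occurs for some $|z|\le R^2$, and consider $\Xi(z)=X(s+h)$ for $|z|\le3R^2$. For all these $z$ we have $Q=q_*+O(1/R)$ and $P=O(R)$ on $[s,s+h]$. The derivatives of $F$ are bounded there, so $\|D^2\Xi\|\le CM^{-2}$. Integration by parts gives
\[
\partial_i\Xi=\sigma\int J_{t,s+h}e_1\,d\varphi_i(t)=\sigma\int\psi_i(t)\mathbf v(t)dt,\qquad\mathbf v(t)=e^{-\kappa t}J_{t,s+h}\big((\kappa-\upsilon)e_1+e_2\big).
\]
Differentiating $\mathbf v$ and using \eqref{qstar}, we find
\[
|\det(\mathbf v,\dot{\mathbf v})|=e^{-2\kappa t}|\det J_{t,s+h}|\,|U''(Q)+\kappa(\kappa-\upsilon)|\ge c.
\]
Also $\mathbf v,\dot{\mathbf v}=O(1)$ and $\ddot{\mathbf v}=O(R)$. So the $\psi_i$-weighted means of $\mathbf v$ over $I_1$ and $I_2$ have determinant at least $ch$ in modulus. For $L=D\Xi(0)$ this gives
\[
\|L^{-1}\|\le CMR^8,\qquad\|L^{-1}D\Xi-\mathrm{Id}\|\le R^C/M.
\]

By the contraction principle, for each $|z|\le R^2$ there is a unique $z'$ with
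\[
\Xi(z')=\Xi(z)+de_1,\qquad|z'-z|\le CR^{-3}.
\]
The map $z\mapsto z'$ is injective. Its Jacobian and the ratio of the Gaussian densities at $z'$ and $z$ are both $1+o(1)$. On $\mathcal S\cap\{\mathcal J=\mathcal J_0\}$, one of $z,z'$ gives a path in $\mathcal E$. Integrating over $z$, $W^\perp$ and the random input, and summing over $\mathcal J_0$, we obtain
\[
\bbP(\mathcal S)\le3\bbP(\mathcal E)+2N^{-\epsilon}+e^{-R^4/2}.
\]
Since $N^{-\epsilon}=e^{-\epsilon R^3}$ and $\epsilon$ is arbitrary, \eqref{PS} proves \eqref{lowA}. Together with Theorem \ref{upper}, this gives \eqref{exact}.

\textit{Step 2. Proof of \eqref{lowB}.} Apply Proposition \ref{amp} with $\alpha=17$, and choose $\epsilon$ so that $17^{2/3}c_*+2\epsilon<7c_*$. Divide $[s_R,s_R+1/N]$ into $N^2$ equal open cells. One of them, say $I_0$, contains an observation time with probability at most $1/N$.

Place $N+1$ disjoint copies of a fixed smooth bump, rescaled to width $|I_0|/(N+1)$, in $I_0$. There are at most $N$ weights, so the span of these bumps contains a function $\chi$ with
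\[
\|\chi\|_{L^2}=1,\qquad\int g_j(\chi^{(4)}+\upsilon\chi''')dt=0\quad\text{for all }j.
\]
We have $\|\chi^{(i)}\|_{L^2}\le CN^{4i}$ and $\|\chi^{(i)}\|_\infty\le CN^{4i+2}$ for $i\le4$, and $\|\chi\|_{L^1}\le N^{-3/2}$. Put $d=N^{-17}$, and let $X^\star$ be the solution from $X(0)$ driven by
\[
W^\star=W+d\,(\chi'''+\upsilon\chi'')/\sigma.
\]
The paths $W$ and $W^\star$ agree outside $I_0$ and give the same observations at all times outside $I_0$. By the Cameron--Martin formula, their laws are within $C/N$ in total variation.

Condition on $X(s_R)\in A_R$. W.h.p., $Q=q_*+O(1/R)$ and $P=(\phi(\delta)+o(1))R$ on $I_0$. With $k=U''(Q)$, the difference $\xi=\Delta Q$ satisfies
\[
\ddot\xi+\upsilon\dot\xi+k\xi=d\,(\chi^{(4)}+\upsilon\chi''')+O(\xi^2).
\]
Set $y_1=\xi/d-\chi''+\chi k$ and $y_2=\dot y_1-\chi(\upsilon k+2\dot k)$, where $\dot k=U'''(Q)P$. As long as $|y_1|+|y_2|\le R$, substitution gives
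\begin{align*}
\dot y_1&=y_2+O(R|\chi|),\\
dy_2&=O\big(|y_1|+|y_2|+R^2|\chi|+\xi^2/d\big)dt-\sigma\chi U'''(Q)dW,
\end{align*}
and $\int\xi^2/d\le C/N$. So the bound $|y_1|+|y_2|\le R$ persists w.h.p. At the right end of $I_0$,
\[
\Delta Q/d=y_1=O(1/N),\qquad\Delta P/d=y_2=-\sigma U'''(q_*)\int\chi\,dW+o(1),
\]
where the last term tends to zero in probability, uniformly in $\chi$.

The integral $\int\chi\,dW$ is standard Gaussian. By \eqref{qstar}, the hypotheses of Proposition \ref{amp}(ii) hold with conditional probability at least $1/2$. Hence
\[
\tfrac12\exp\{-(17^{2/3}c_*+2\epsilon)R^2\}\le\bbP\big(|\Delta X(T)|\ge e^{-8R}\big)\le2\bbP(\mathcal E)+C/N,
\]
which proves \eqref{lowB}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{generic}]
Let $\varepsilon_N(U)=\inf_{\mathfrak B_N}\bbE[1\wedge|X^U(T)-\widehat X|]$, where $X^U$ is the solution for the potential $U$. If $U_n\to U$ in $C^2$ on compact subsets of the domain of $U$, then $X^{U_n}(T)\to X^U(T)$ almost surely. Hence $\varepsilon_N(U_n)\to\varepsilon_N(U)$, and the sets
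\[
\mathcal C_k=\{U\in\mathcal U:\varepsilon_N(U)\le kN^{-1/k}\text{ for all }N\},\qquad k\in\mathbb N,
\]
are closed. It suffices to show that they have empty interior.

Suppose that $\mathcal C_k$ contains a basic neighbourhood of $U$. Such a neighbourhood restricts only finitely many derivatives on a compact set. Put $U^L(q)=U(q)-\log(1-q^2/L^2)$. For large $L$, the neighbourhood contains every member of $\mathcal U$ that agrees with $U^L$ on $[-L+1/n,L-1/n]$. Such members exist for every $n\ge1$, as one sees by cutting off the second derivative of the barrier. Letting $n\to\infty$ gives $\varepsilon_N(U^L)\le kN^{-1/k}$ for all $N$.

However, $X^{U^L}/L$ solves \eqref{sde} with noise coefficient $\sigma/L$ and a potential of the form \eqref{pot} with $b=L^{-2}$. This contradicts \eqref{lowB}.
\end{proof}

\appendix
\section{Auxiliary proofs}\label{app}
\begin{proof}[Proof of Proposition \ref{struct}]
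The linear substep has generator $\mathcal L^S=-\frac\upsilon2(p\partial_p+q\partial_q)+\frac{\sigma^2}2\partial_p^2$. Convexity gives $qU'(q)\ge U(q)-U(0)$, and $U$ dominates every multiple of $q^2$ up to an additive constant. Hence
\[
\mathcal L^SH=-\frac\upsilon2(p^2+\upsilon pq+qU')+\frac{\sigma^2}2\le-\frac\upsilon4H+C,\qquad|\partial_pH|^2\le2H+C.
\]
It follows that $\mathcal L^Se^{aH}\le-e^{aH}+C$. The generator of \eqref{sde} is $\mathcal L^S+F^D\cdot\nabla$, and $F^D\cdot\nabla H=0$, so it satisfies the same inequality. The sublevel sets of $H$ are compact in $\bbR\times I$, which gives global existence.

Interpolate the numerical solution by its linear substeps. Since $\Upsilon_\tau$ conserves $H$, the value of $H$ along this process has no jumps. The differential inequality now gives the uniform moment bound for both processes. For both, $e^{aH}+C(T-t)$ is a nonnegative supermartingale on $[0,T]$, which gives \eqref{tail}.

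For the last assertion we use the Harris theorem \cite[Theorem 1.2]{HM} in the following form. Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal PG\le\gamma G+C$ with $G\ge0$ and $\gamma<1$, and that on each sublevel set of $G$ it is bounded below by a nonzero measure. Then it has a unique invariant probability measure, and its iterates converge to it geometrically in total variation.

For the AVF and PAVF maps, $p\mapsto\bar q$ is a diffeomorphism onto $I$. So the two-step kernel has a jointly continuous density that is positive on $\bbR\times e^{-\upsilon\tau/2}I$. The Harris theorem applies to this kernel with $G=e^{aH}$, and the assertion for the one-step chain follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{track}]
Let $\mu=RfP/V$ from a time $s$ at which $V\le CR$. By \eqref{dV},
\begin{equation}\label{tilt}
dV=\Big(1-\frac{1+2B}{V^2}\Big)(\sigma Rf-\upsilon V)dt+O(1)dt+\sigma\frac PVd\tW.
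\end{equation}
Except with $\bbQ$-probability $e^{-cR^{1.6}}$, the martingales $\int(P/V)d\tW$, $\int Qd\tW$ and $\tW$ are bounded by $R^{0.8}$. Then $V\le CR$ and \eqref{virial} holds. As long as $V\ge R^{1/4}$, the term containing $1+2B$ contributes at most $CR^{1/2}\log R$. Since $\phi'=\sigma f-\upsilon\phi$, we obtain
\begin{equation}\label{tr}
|V(t)-R\phi(t)|\le|V(s)-R\phi(s)|+CR^{0.8}
\end{equation}
until $V$ falls to $R^{1/4}$. As $\phi>0$ on $(0,T]$, this proves (i).

For (ii), take $\mu=R$ on $[0,R^{-2/3}]$, then $\mu=RfP/V$ until $2\delta$, and $\mu=0$ afterwards. With $\bbQ$-probability tending to one, $Q$ moves by $o(1)$ during the first interval, at whose end $P=\sigma R^{1/3}+O(1)$. The drift in \eqref{tilt} is at least $-C$ when $V\le cR$. So a later return of $V$ to $R^{1/4}$ before time $2\delta$ has probability $o(1)$. By \eqref{tr}, $V=R\phi+O(R^{0.8})$ on $[\delta,2\delta]$ with probability tending to one.

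On this event, consider a subinterval of $[\delta,2\delta]$ of length $l$ on which $Q>0$. There $d((1-Q)P)\le-P^2dt+(1-Q)dZ$, so $\int P^2dt\le CR$. On the other hand, \eqref{virial} gives $\int P^2dt\ge cR^2l-C\log R$. Thus $l\le C/R$, and the same holds for $Q<0$.

Hence $[\delta,\delta+C/R]$ contains a complete excursion into $\{Q<0\}$. At its leftmost point $P=0$, so $B\asymp R^2$ there. On the way back the particle crosses $q_*$ and spends a time at least $cR^{-2}$ in $A_R$. Now \eqref{com} and the Fubini theorem provide a time $s_R\in[\delta,\delta+C/R]$ with the stated property.
\end{proof}

\end{document}
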